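# Why Does Ridge Learn Weak Signals When Lasso Does Not? An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Xiu showed that, in a high-dimensional regression whose signal-to-noise ratio vanishes, Ridge improves on the zero predictor and Lasso does not. Their proof for Lasso rests on the convex Gaussian min-max theorem and an expansion of a saddle-point problem. We prove both results directly. For Lasso, we evaluate the first-order condition at two vectors and use Bernstein's inequality, a covering bound, and the Gaussian Poincaré inequality. For Ridge, second-moment calculations suffice. The argument needs weaker assumptions than the original, replaces its bounds for Lasso with an exact asymptotic formula, and extends to all tuning parameters at once.

**Keywords:** Weak Signals, Lasso, Ridge, Precise Error, Noise Barrier

## 1 Introduction

A regression may contain many covariates that are too faint to detect one at a time, yet jointly useful for prediction. Using them adds estimation noise. A method has gained something from them only if it predicts better than the rule that sets every coefficient to zero.

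Shen and Xiu (2024) make this comparison with $n$ observations, $p$ covariates, and total signal strength $\tau\to0$. Their main result has two halves, both on the scale $n\tau^2/p$. Their Theorem 2 gives the limit of Ridge's excess prediction error over zero, which is negative under suitable tuning. Their Theorem 4 confines Lasso's excess error to an interval with positive endpoints.

Both proofs use the convex Gaussian min-max theorem (CGMT). They pass to an auxiliary problem, solve a quadratic program on a sphere, exchange minima and maxima, and expand a saddle-point problem in three variables, with the help of more than a dozen lemmas. The revision, Shen and Xiu (2026), treats Ridge by random matrix theory under a fourth-moment condition and retains the CGMT for Lasso. We know of no proof of the Lasso theorem that avoids it.

We show that weak signals make this machinery unnecessary. The score $X^\top y/\sqrt n$ lies within $o_{\mathrm P}(1/\log p)$ of a Gaussian vector in every coordinate. Any direction in which the score exceeds the penalty has a small $\ell_1$ norm. In such a direction the signal is negligible, and the sample covariance can be replaced by the population covariance. Evaluating Lasso's first-order condition in two of these directions then gives matching upper and lower bounds. Ridge is easier, because under heavy shrinkage it is nearly a multiple of $X^\top y$.

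This recovers both theorems in full, including dependent observations, correlated covariates, non-Gaussian errors, sparse priors, and $p/n\to\infty$. It also identifies Lasso's precise error. Theorem numbers and comparisons of assumptions and constants refer to the 2024 version. We do not revisit the other results of either version, such as those on Bayes optimality, cross-validated Ridge, expected errors, or fluctuations.

Two lines of work are relevant. The first studies Lasso through its optimality conditions. Closest to our argument is the *noise barrier* of Bellec (2018, Proposition 2.1), a variational quantity that equals the in-sample error when there is no signal. Our quantity $D_s$ is its analogue in the population norm, and our two evaluations are a perturbed form of that identity. Controlling the part of the score above a threshold in Euclidean norm is familiar from work on small penalties, such as Sun and Zhang (2013). Our covariance estimate combines the covering argument of Baraniuk et al. (2008) with the block decomposition of Candès et al. (2006).

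The second line computes errors precisely. It includes Bayati and Montanari (2012) and Thrampoulidis et al. (2015) for Lasso, and Dobriban and Wager (2018) for Ridge. Javanmard and Montanari (2018) and Celentano et al. (2023) approximate Lasso by a problem built from the population covariance. Wang et al. (2020) and Ghosh et al. (2025) obtain low-signal expansions that favor Ridge under isotropic designs. From Shen and Xiu (2024) we borrow two ideas, both proved afresh here: bounding the signal coordinatewise, and moving the threshold by order $1/\log p$.

Section 2 states the results and Section 3 concludes. Appendix A proves the theorems, and Appendix B proves the three lemmas they use.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Absolute values and positive parts act on vectors entrywise. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. The relation $a\lesssim b$ means $a\le Cb$ for large $n$. We abbreviate "with probability approaching one" as w.p.a.1, and set $L:=\log p$.

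## 2 Theoretical Results

### 2.1 Model Setup

The data satisfy
$$y=X\beta_0+\varepsilon, \tag{1}$$
where $X\in\mathbb R^{n\times p}$, $\beta_0\in\mathbb R^p$, and $\varepsilon\in\mathbb R^n$ are mutually independent. The parameters $p$, $\tau$, and $q$ may depend on $n\to\infty$.

**Assumption 1.** *$X=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$, where $Z$ has i.i.d. entries with mean zero, variance one, and bounded fourth moment. The nonrandom covariance matrices $\Sigma_1$ and $\Sigma_2$ have spectra in fixed intervals $[c_1,C_1]$ and $[c_2,C_2]$ contained in $(0,\infty)$.*

As in Shen and Xiu (2026), we take $Z$ to be Gaussian only for Lasso.

**Assumption 2.** *$\varepsilon=\Sigma_\varepsilon^{1/2}z$, where $z$ has i.i.d. entries with mean zero, variance one, and bounded fourth moment. The spectrum of $\Sigma_\varepsilon$ lies in a fixed interval $[c_\varepsilon,C_\varepsilon]\subset(0,\infty)$.*

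**Assumption 3.** *$\beta_{0,j}=\sqrt{\tau/(pq)}\,b_{1j}b_{2j}$, with all factors independent. Each $b_{1j}$ is Bernoulli$(q)$, and the $b_{2j}$ follow a fixed centered sub-exponential law with variance $\sigma_\beta^2>0$.*

Thus $\mathbb E\beta_0\beta_0^\top=p^{-1}\tau\sigma_\beta^2\,\mathbb I$, and $\|\beta_0\|^2=O_{\mathrm P}(\tau)$.

**Assumption 4.** *$n\lesssim p$, $\ p\tau L^4/n\to0$, $\ n\tau L^4/(pq)\to0$, and $m:=n^2\tau^2/p\to\infty$.*

The last condition is weaker than the original requirement $n\tau p^{-2/3}L^{-4}\to\infty$. Since $m\lesssim n\tau^2$ and $n\tau=\sqrt{mp}$, Assumption 4 implies
$$\tau L^4\to0,\qquad m\lesssim n\tau=o(n/L^4),\qquad n\tau\to\infty,\qquad pq\to\infty,\qquad \sqrt p\lesssim n. \tag{2}$$
In particular, every fixed power of $L$ is $o(n)$.

**Assumption 5.** *For positive constants $\sigma_\varepsilon,\sigma_x,\theta_1,\theta_2$,*
$$\frac1n\operatorname{Tr}(\Sigma_1)\to1,\qquad \frac1n\operatorname{Tr}(\Sigma_\varepsilon\Sigma_1)=\sigma_\varepsilon^2\theta_1+o(n\tau/p),\qquad \frac1p\operatorname{Tr}(\Sigma_2^2)\to\sigma_x^4\theta_2 .$$

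This keeps three of the seven original trace conditions. Assumptions 1–5 of Shen and Xiu (2024) therefore imply ours. From now on, $\sigma^2:=\sigma_\varepsilon^2\theta_1$ and $\|u\|_\Sigma:=\|\Sigma_2^{1/2}u\|$.

### 2.2 Estimators and Relative Prediction Error

The two estimators are
$$\hat\beta_r(\lambda)=\arg\min_\beta\Big\{\frac1n\|y-X\beta\|^2+\frac{p\lambda}{n}\|\beta\|^2\Big\},\qquad 
\hat\beta_l(\lambda)\in\arg\min_\beta\Big\{\frac1n\|y-X\beta\|^2+\frac{\lambda}{\sqrt n}\|\beta\|_1\Big\}. \tag{3}$$
Our statements about Lasso hold for every choice of minimizer. Each estimator is compared with zero through
$$\Delta(\hat\beta):=\frac{p}{n\tau^2}\big(\|\hat\beta-\beta_0\|_\Sigma^2-\|\beta_0\|_\Sigma^2\big)=\frac{p}{n\tau^2}\big(\|\hat\beta\|_\Sigma^2-2\beta_0^\top\Sigma_2\hat\beta\big). \tag{4}$$
An estimator beats zero when $\Delta<0$, that is, when its alignment with the signal outweighs its size.

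### 2.3 Analysis of the Ridge Estimator

The first result contains Theorem 2 of Shen and Xiu (2024).

**Theorem 1.** *Under Assumptions 1–5, for every fixed $\lambda>0$,*
$$\Delta\big(\hat\beta_r(\lambda/\tau)\big)\xrightarrow{\mathrm P}2\theta_2\sigma_x^4\Big(\frac{\sigma_\varepsilon^2\theta_1}{2\lambda^2}-\frac{\sigma_\beta^2}{\lambda}\Big).$$

The two terms of the limit correspond to the two terms of (4). The limit is negative when $\lambda>\sigma^2/(2\sigma_\beta^2)$. Of Assumption 4, the proof uses only $n\lesssim p$, $\tau\to0$, $n\tau\to\infty$, and $pq\to\infty$.

### 2.4 Analysis of the Lasso Estimator

Let $V\sim\mathcal N(0,\sigma^2\Sigma_2)$, and for $s\ge0$ define
$$D_s:=\max_{\|u\|_\Sigma\le1}\big\{V^\top u-s\|u\|_1\big\}. \tag{5}$$
As a function of $s$, it is nonnegative, continuous, and nonincreasing, and it vanishes for $s\ge\|V\|_\infty$. Set
$$\alpha_n(\lambda):=\frac1m\,\mathbb E D_{\lambda/2}^2,\qquad \Gamma_n(\lambda):=\frac1m\,\mathbb E\big\|(2|V|-\lambda)_+\big\|^2. \tag{6}$$
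The tuning equation (9) of Shen and Xiu (2024) is exactly $\Gamma_n(\lambda_n)=C_\lambda$.

Over the Euclidean unit ball, the maximum in (5) would be $\|(|V|-s)_+\|$, by Cauchy–Schwarz. The ellipsoid in (5) lies between the Euclidean balls of radii $C_2^{-1/2}$ and $c_2^{-1/2}$. Hence
$$\frac{\Gamma_n(\lambda)}{4C_2}\le\alpha_n(\lambda)\le\frac{\Gamma_n(\lambda)}{4c_2}. \tag{7}$$

**Theorem 2.** *Let Assumptions 1–5 hold with Gaussian $Z$, and let $\lambda_n\ge0$ be a nonrandom sequence with $\Gamma_n(\lambda_n)\to C_\lambda\in(0,\infty)$. Then*
$$\Delta\big(\hat\beta_l(\lambda_n)\big)=\alpha_n(\lambda_n)+o_{\mathrm P}(1).$$
*In particular, $c_\alpha\le\Delta(\hat\beta_l(\lambda_n))\le C_\alpha$ w.p.a.1, where $0<c_\alpha<C_\alpha$ are the two solutions of*
$$x-\sqrt{\frac{2C_\lambda}{c_2}\,x}=-\frac{C_\lambda}{100C_2}. \tag{8}$$

The second assertion is Theorem 4 of Shen and Xiu (2024), and the first sharpens it. For $\Sigma_2=\mathbb I$, the interval $[c_\alpha,C_\alpha]$ is approximately $[5\times10^{-5}C_\lambda,\ 1.98\,C_\lambda]$, whereas (7) shows that the limit is exactly $C_\lambda/4$.

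The proof also explains the contrast with Ridge. Lasso has such a small $\ell_1$ norm that its alignment with a coordinatewise weak signal is negligible. Only the positive term of (4) survives.

### 2.5 Lasso with Arbitrary Tuning

The next result extends the formula to the whole Lasso path. It is not needed for Theorems 1 and 2.

**Theorem 3.** *Let Assumptions 1–5 hold with Gaussian $Z$. For every fixed $M>0$,*
$$\sup_{\lambda\ge0}\Big|\min\big\{\Delta(\hat\beta_l(\lambda)),M\big\}-\min\big\{\alpha_n(\lambda),M\big\}\Big|\xrightarrow{\mathrm P}0.$$

By (7), Lasso's relative error tends to zero in probability if $\Gamma_n(\lambda_n)\to0$, and to infinity if $\Gamma_n(\lambda_n)\to\infty$. The case $\lambda=0$ covers every least-squares solution, and so contains the Ridgeless result in Corollary 1 of Shen and Xiu (2024).

Moreover, $\inf_{\lambda\ge0}\Delta(\hat\beta_l(\lambda))\xrightarrow{\mathrm P}0$. Thus no data-driven choice of penalty gives Lasso a gain of the order that Ridge attains. This agrees with the finding of Shen and Xiu (2026) that optimally tuned Lasso asymptotically matches zero.

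## 3 Conclusion

Under weak signals, the errors of Ridge and Lasso can both be computed from the score $X^\top y$. Ridge keeps a small multiple of every coordinate and accumulates enough alignment with the signal to offset its noise. Lasso responds to the largest coordinates, whose size is almost entirely due to noise. Both facts follow from first-order conditions and elementary probability bounds.

## A Mathematical Proofs

Let $\hat\sigma:=(\varepsilon^\top\Sigma_1\varepsilon/n)^{1/2}$, and write $\Sigma_1^{1/2}\varepsilon=\sqrt n\,\hat\sigma e$, where $e$ is a unit vector depending only on $\varepsilon$. With $g:=Z^\top e$,
$$X^\top\varepsilon=\sqrt n\,\hat\sigma\,\Sigma_2^{1/2}g. \tag{A1}$$

### A.1 Proof of Theorem 1

*Proof.* Put $\hat\beta=\hat\beta_r(\lambda/\tau)$, $\kappa=p\lambda/\tau$, $S=XX^\top$, and $P=S(S+\kappa\mathbb I)^{-1}$. Then
$$\kappa\hat\beta=a+b,\qquad a:=X^\top(\mathbb I-P)\varepsilon,\qquad b:=X^\top(\mathbb I-P)X\beta_0 .$$
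The singular values of $X$ are at most $\sqrt{C_1C_2}$ times those of $Z$, so
$$\mathbb E\|S\|_{\mathrm F}^2\lesssim\mathbb E\|ZZ^\top\|_{\mathrm F}^2=np\,(n+p+\mathbb EZ_{11}^4-2)\lesssim np^2 .$$
By independence, $\|S\varepsilon\|^2=O_{\mathrm P}(np^2)$ and $\|X^\top X\beta_0\|^2=O_{\mathrm P}(np\tau)$. The matrix $P$ commutes with $S$ and satisfies $0\preceq P\preceq\mathbb I$ and $P^2\preceq S/\kappa$. Therefore
$$\begin{aligned}
\|a-X^\top\varepsilon\|^2&\le\|S\varepsilon\|^2/\kappa=O_{\mathrm P}(np\tau),\\
\|b\|^2&\le\|X^\top X\beta_0\|^2=O_{\mathrm P}(np\tau),\\
\|PX\beta_0\|^2&\le\|X^\top X\beta_0\|^2/\kappa=O_{\mathrm P}(n\tau^2).
\end{aligned} \tag{A2}$$

We now evaluate the two terms of (4). By (A1) and Lemma 1(a,b),
$$\|X^\top\varepsilon\|_\Sigma^2=n\hat\sigma^2g^\top\Sigma_2^2g=np\,\big(\sigma^2\sigma_x^4\theta_2+o_{\mathrm P}(1)\big).$$
Since $\tau\to0$, the first two lines of (A2) give the same expansion for $\kappa^2\|\hat\beta\|_\Sigma^2$.

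For the second term, write
$$\kappa\,\beta_0^\top\Sigma_2\hat\beta=(X\Sigma_2\beta_0)^\top X\beta_0-(X\Sigma_2\beta_0)^\top PX\beta_0+\beta_0^\top\Sigma_2a .$$
The first summand is $n\tau(\sigma_\beta^2\sigma_x^4\theta_2+o_{\mathrm P}(1))$ by Lemma 1(c,d). The second is $O_{\mathrm P}(n\tau^{3/2})$ by Cauchy–Schwarz, Lemma 1(d), and (A2). Because $a$ is independent of $\beta_0$, the third has second moment, given $a$, at most $C\tau\|a\|^2/p=O_{\mathrm P}(n\tau)$. It is thus $O_{\mathrm P}(\sqrt{n\tau})=o_{\mathrm P}(n\tau)$.

Substituting into (4), with $\kappa=p\lambda/\tau$, gives $\Delta(\hat\beta)=\theta_2\sigma_x^4(\sigma^2/\lambda^2-2\sigma_\beta^2/\lambda)+o_{\mathrm P}(1)$. ∎

### A.2 Proof of Theorem 2

*Proof.* Since $Z$ is Gaussian, $g\sim\mathcal N(0,\mathbb I)$, and we take $V=\sigma\Sigma_2^{1/2}g$ in (5). For $\lambda\ge0$, put
$$A=X/\sqrt n,\quad \xi=A^\top y,\quad w_0=\sqrt n\,\beta_0,\quad \hat w=\sqrt n\,\hat\beta_l(\lambda),\quad r=\|\hat w\|_\Sigma,\quad t=\lambda/2 .$$
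Then $\Delta:=\Delta(\hat\beta_l(\lambda))$ satisfies $m\Delta=r^2-2w_0^\top\Sigma_2\hat w$, and $\hat w$ minimizes $\frac12\|y-Aw\|^2+t\|w\|_1$. Hence $\xi-A^\top A\hat w$ is a subgradient of $t\|\cdot\|_1$ at $\hat w$, which means
$$\xi^\top u-t\|u\|_1\le(Au)^\top A\hat w\quad\text{for all }u,\qquad\text{with equality at }u=\hat w. \tag{A3}$$
We collect the approximation errors in one random variable that does not depend on $\lambda$:
$$\eta:=\max\Big\{L\|\xi-V\|_\infty,\ \ L\|\Sigma_2w_0\|_\infty,\ \sup_{\|u\|_\Sigma=1,\ \|u\|_1\le\sqrt n/L}\big|\|Au\|^2-1\big|\Big\}. \tag{A4}$$
Lemma 2 shows that $\eta=o_{\mathrm P}(1)$.

*Step 1: a deterministic inequality.* Suppose that $\eta\le1/3$, $t\ge2/L$, and $B:=D_{t-2/L}\le\sqrt n/L^2$. We claim that
$$|m\Delta-D_t^2|\le13\,\eta B^2. \tag{A5}$$
Consider the cone $\mathcal C=\{u:V^\top u\ge(t-1/L)\|u\|_1\}$. By the definition of $B$, every $u\in\mathcal C$ satisfies
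$$\|u\|_1/L\le V^\top u-(t-2/L)\|u\|_1\le B\|u\|_\Sigma. \tag{A6}$$
In particular $\|u\|_1\le(\sqrt n/L)\|u\|_\Sigma$. By (A4), (A6), and Hölder's inequality, for $u\in\mathcal C$,
$$|(\xi-V)^\top u|\le\eta B\|u\|_\Sigma,\qquad |w_0^\top\Sigma_2u|\le\eta B\|u\|_\Sigma,\qquad \big|\|Au\|^2-\|u\|_\Sigma^2\big|\le\eta\|u\|_\Sigma^2. \tag{A7}$$

Let $u_*$ attain the maximum defining $D_t$. It lies in $\mathcal C$ because $D_t\ge0$. So does $\hat w$, because (A3) gives $\xi^\top\hat w\ge t\|\hat w\|_1$, and $\|\xi-V\|_\infty\le1/L$. Evaluating (A3) at these two vectors and using (A7),
$$(1-\eta)r^2\le\|A\hat w\|^2=\xi^\top\hat w-t\|\hat w\|_1\le(D_t+\eta B)\,r,$$
$$D_t-\eta B\le\xi^\top u_*-t\|u_*\|_1\le\|Au_*\|\,\|A\hat w\|\le(1+\eta)\,r .$$
Since $D_t\le B$, the first line gives $r\le2B$. Together the two lines give $|r-D_t|\le\eta(r+B)\le3\eta B$, so $|r^2-D_t^2|\le9\eta B^2$. Finally, $2|w_0^\top\Sigma_2\hat w|\le4\eta B^2$ by (A7). This proves (A5).

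*Step 2: the limit.* Take $\lambda=\lambda_n$, and let $\psi(s):=(\mathbb ED_s^2)^{1/2}$. By (7), $\psi(t)^2=m\alpha_n(\lambda_n)\lesssim m$. Also $t>1>2/L$ for large $n$, because $\Gamma_n$ is nonincreasing and $\Gamma_n(2)\ge cp/m\to\infty$.

Lemma 3(b) gives $\mathbb EB^2\lesssim\psi(t)^2+1\lesssim m$. Since $m=o(n/L^4)$, the hypotheses of Step 1 hold w.p.a.1, and the right side of (A5) is $o_{\mathrm P}(m)$. Lemma 3(a) gives $D_t=\psi(t)+O_{\mathrm P}(1)$. As $m\to\infty$, we conclude that $\Delta=\alpha_n(\lambda_n)+o_{\mathrm P}(1)$.

*Step 3: the original bounds.* By Step 2 and (7), the distance from $\Delta$ to the interval $J=[C_\lambda/(4C_2),\,C_\lambda/(4c_2)]$ is $o_{\mathrm P}(1)$. The function
$$f(x)=x-\sqrt{2C_\lambda x/c_2}+C_\lambda/(100C_2)$$
is a quadratic in $\sqrt x$ with two positive roots, and it is negative exactly on $(c_\alpha,C_\alpha)$. For $x\in J$ we have $f(x)\le(1-\sqrt8+1/25)\,x<0$. Thus the compact interval $J$ lies inside $(c_\alpha,C_\alpha)$, and so does $\Delta$ w.p.a.1. ∎

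### A.3 Proof of Theorem 3

*Proof.* We keep the notation of Section A.2 and first show that
$$\sup_{s\ge0}\frac{|D_s-\psi(s)|}{\psi(s)+\sqrt m}\xrightarrow{\mathrm P}0. \tag{A8}$$
By dominated convergence, the nonincreasing function $\psi$ is continuous and tends to zero at infinity. Fix $\delta\in(0,1)$ and let $N=\lceil\psi(0)/(\delta\sqrt m)\rceil$. Choose $\infty=s_0>s_1>\dots>s_N=0$ with $\psi(s_i)=i\delta\sqrt m$ for $i<N$, where $D_\infty=\psi(\infty)=0$. By Lemma 3(a) and Chebyshev's inequality,
$$\mathrm P\big(|D_{s_i}-\psi(s_i)|>i\delta^2\sqrt m\ \text{ for some }i\big)\le\sum_{i\ge1}\frac{2\sigma^2}{i^2\delta^4m}\to0 .$$
Outside this event, monotonicity gives, for $s_i\le s<s_{i-1}$,
$$|D_s-\psi(s)|\le\delta\sqrt m+i\delta^2\sqrt m\le2\delta\big(\psi(s)+\sqrt m\big).$$
This proves (A8). Combining it with Lemma 3(b), we have w.p.a.1
$$D_s\le C\big(D_{s+3/L}+\sqrt m\big)\quad\text{for all }s\ge0. \tag{A9}$$
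Since $D_0=\sigma\|g\|>\sqrt n/L^2$ w.p.a.1, we may choose $s_*>0$ with $D_{s_*}=\sqrt n/L^2$. We split the range of $t=\lambda/2$ in two.

*Case $t\ge s_*+2/L$.* On the event $\eta\le1/3$, inequality (A5) holds for all such $t$. With (A8) and (A9), it gives $|\Delta-\alpha_n(\lambda)|\le o_{\mathrm P}(1)\,(\alpha_n(\lambda)+1)$ uniformly. After truncation at $M$, the difference is at most $o_{\mathrm P}(1)(M+1)$.

*Case $0\le t<s_*+2/L$.* By (A9) and $m=o(n/L^4)$, we have $D_{s_*+3/L}\ge c\sqrt n/L^2$ w.p.a.1. Then (A8) and the monotonicity of $\psi$ give $\alpha_n(\lambda)>M$ throughout this range, w.p.a.1. It remains to show the same for $\Delta$.

Let $u$ attain $D_{s_*+3/L}$. It lies in the cone of Step 1 for the threshold $s_*+2/L$, so $\|Au\|\le2$ by (A7). From $\|\xi-V\|_\infty\le1/L$ and (A3),
$$c\sqrt n/L^2\le D_{s_*+3/L}\le\xi^\top u-t\|u\|_1\le2\|A\|\,\|\hat w\|.$$
Fact (iv) of Appendix B gives $\|A\|=O_{\mathrm P}(\sqrt{p/n})$. Hence $n\tau/r^2=O_{\mathrm P}(p\tau L^4/n)=o_{\mathrm P}(1)$ uniformly over this range. Since $\|w_0\|_\Sigma^2=O_{\mathrm P}(n\tau)$ and $m\lesssim n\tau$, w.p.a.1 we have
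$$m\Delta\ge r^2-2r\|w_0\|_\Sigma\ge r^2/2>Mm$$
for all such $t$. ∎

## B Technical Lemmas and Their Proofs

We use four textbook facts. Theorem 1 needs none of them, and the last is needed only for Theorem 3.

(i) *Bernstein's inequality* (Vershynin, 2018, Theorem 2.8.2). If the $\zeta_i$ are independent and centered, with sub-exponential norms at most $K_0$, then
$$\mathrm P\Big(\Big|\sum_ia_i\zeta_i\Big|>x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{K_0^2\|a\|^2},\frac{x}{K_0\|a\|_\infty}\Big\}\Big).$$

(ii) *Nets* (Vershynin, 2018, Corollary 4.2.13 and Section 4.4.1). The unit sphere of $\mathbb R^K$ contains a set $\mathcal T$ of at most $9^K$ points such that $\|Q\|\le2\max_{u,v\in\mathcal T}u^\top Qv$ for every $K\times K$ matrix $Q$.

(iii) *Gaussian Poincaré inequality* (Boucheron et al., 2013, Section 3.7). A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$.

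(iv) *Spectral norm* (Vershynin, 2018, Theorem 4.4.5). An $n\times p$ standard Gaussian matrix has norm $O_{\mathrm P}(\sqrt n+\sqrt p)$.

**Lemma 1.** *Under Assumptions 1–5:*

*(a) $\hat\sigma^2=\sigma^2+O_{\mathrm P}(n^{-1/2}+\tau)$;*

*(b) $g^\top\Sigma_2^2g/p\xrightarrow{\mathrm P}\sigma_x^4\theta_2$;*

*(c) $\beta_0^\top\Sigma_2^2\beta_0/\tau\xrightarrow{\mathrm P}\sigma_\beta^2\sigma_x^4\theta_2$;*

*(d) $(Xu)^\top Xv=n\,u^\top\Sigma_2v+o_{\mathrm P}(n)\,\|u\|\|v\|$ whenever $(u,v)$ is independent of $Z$.*

*Proof.* Let $x\in\mathbb R^d$ have i.i.d. entries with mean zero, variance one, and fourth moment $\nu$. For symmetric $Q$, the form $x^\top Qx$ has mean $\operatorname{Tr}Q$ and variance
$$(\nu-1)\sum_iQ_{ii}^2+2\sum_{i\ne j}Q_{ij}^2\le2\nu d\,\|Q\|^2 .$$
Each claim follows from this bound, Chebyshev's inequality, and Assumption 5.

For (a), take $x=z$ and $Q=\Sigma_\varepsilon^{1/2}\Sigma_1\Sigma_\varepsilon^{1/2}$, and note that $n\tau/p\lesssim\tau$.

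For (b), condition on $\varepsilon$ and take $x=g$ and $Q=\Sigma_2^2$. Here $\nu=3+(\mathbb EZ_{11}^4-3)\sum_ie_i^4\le C$.

For (c), take $x=\sqrt{p/\tau}\,\beta_0/\sigma_\beta$ and $Q=\Sigma_2^2$. Here $\nu\lesssim1/q$, and $pq\to\infty$.

For (d), let $\|u\|_\Sigma=1$, condition on $u$, and take $x=Z\Sigma_2^{1/2}u$ and $Q=\Sigma_1$. As in (b), $\nu\le C$, so $\|Xu\|^2=n+o_{\mathrm P}(n)$. Scaling and polarization give the general case. ∎

**Lemma 2.** *Under Assumptions 1–5 with Gaussian $Z$, the variable $\eta$ in (A4) is $o_{\mathrm P}(1)$.*

*Proof.* Let $H=A^\top A-n^{-1}\operatorname{Tr}(\Sigma_1)\Sigma_2$, and let $\ell_1,\dots,\ell_n$ be the eigenvalues of $\Sigma_1$. For fixed $u$, the variable $u^\top Hu$ has the law of $\|u\|_\Sigma^2\,n^{-1}\sum_i\ell_i(G_i^2-1)$, with independent standard Gaussian $G_i$. Fact (i) and polarization give, for fixed unit vectors $u,v$,
$$\mathrm P\big(|u^\top Hv|>x\big)\le4e^{-cnx^2},\qquad0<x\le1. \tag{B1}$$

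*The signal.* Each coordinate of $\Sigma_2w_0$ equals $\sqrt{n\tau/(pq)}\sum_ja_jb_{1j}b_{2j}$, where $\|a\|_\infty\le\|a\|\le C_2$. The variables $b_{1j}b_{2j}$ are centered and bounded in absolute value by $|b_{2j}|$. By (i) and a union bound,
$$\|\Sigma_2w_0\|_\infty=O_{\mathrm P}\big(L\sqrt{n\tau/(pq)}\big)=o_{\mathrm P}(1/L).$$

*The score.* By (A1),
$$\xi-V=(\hat\sigma-\sigma)\Sigma_2^{1/2}g+n^{-1}\operatorname{Tr}(\Sigma_1)\Sigma_2w_0+Hw_0 .$$
In the sup norm, the first term is $O_{\mathrm P}((n^{-1/2}+\tau)\sqrt L)$ by Lemma 1(a) and a Gaussian union bound. The second was just bounded. For the third, condition on $w_0$ and apply (B1) to each coordinate with $x=C\sqrt{L/n}$. This gives $\|Hw_0\|_\infty=O_{\mathrm P}(\|w_0\|\sqrt{L/n})=O_{\mathrm P}(\sqrt{\tau L})$. By (2), all three terms are $o_{\mathrm P}(1/L)$.

*The covariance.* Let $K=\lceil n/L^2\rceil$, which is at most $p$ for large $n$. Let $\rho$ be the largest spectral norm of a $K\times K$ submatrix of $H$. Since $KL=o(n)$, fact (ii) and (B1) give, for every fixed $x\in(0,1]$,
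$$\mathrm P(\rho>2x)\le4(9p)^{2K}e^{-cnx^2}\to0 .$$
Now let $\|u\|_\Sigma=1$ and $\|u\|_1\le\sqrt n/L\le\sqrt K$. Write $u=\sum_iu^{(i)}$, where $u^{(1)}$ keeps the $K$ entries of largest magnitude, $u^{(2)}$ the next $K$, and so on. Then $\|u^{(i+1)}\|\le\|u^{(i)}\|_1/\sqrt K$, so
$$|u^\top Hu|\le\rho\Big(\sum_i\|u^{(i)}\|\Big)^2\le\rho\big(\|u\|+\|u\|_1/\sqrt K\big)^2\le\rho\big(c_2^{-1/2}+1\big)^2 .$$
Because $n^{-1}\operatorname{Tr}(\Sigma_1)\to1$, the supremum in (A4) is $o_{\mathrm P}(1)$. ∎

**Lemma 3.** *Let $\psi(s)=(\mathbb ED_s^2)^{1/2}$ and $p\ge3$. For all $s\ge0$:*

*(a) $\mathbb E(D_s-\psi(s))^2\le2\sigma^2$;*

*(b) $\psi(s)\le C(\psi(s+3/L)+1)$, where $C$ depends only on $\sigma,c_2,C_2$.*

*Proof.* (a) Write $V=\sigma\Sigma_2^{1/2}g$ with $g$ standard Gaussian. Then $D_s$ is a maximum of $\sigma$-Lipschitz functions of $g$, so $\operatorname{Var}D_s\le\sigma^2$ by (iii). Since $0\le\mathbb ED_s\le\psi(s)$,
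$$\mathbb E(D_s-\psi(s))^2=2\psi(s)^2-2\psi(s)\,\mathbb ED_s\le2\operatorname{Var}D_s .$$

(b) Let $h=3/L$, and let $\varphi$ be the density of $V_j$, whose variance $v$ lies in $[\sigma^2c_2,\sigma^2C_2]$. For $0\le x\le L$,
$$\varphi(x)/\varphi(x+h)=\exp\{(2xh+h^2)/(2v)\}\le C .$$
Splitting the expectation at $|V_j|=L$ gives
$$\begin{aligned}
\mathbb E(|V_j|-s)_+^2&\le2C\int_s^\infty(x-s)^2\varphi(x+h)\,dx+\mathbb E\big[V_j^2\mathbf 1_{\{|V_j|>L\}}\big]\\
&\le C\,\mathbb E(|V_j|-s-h)_+^2+Ce^{-cL^2}.
\end{aligned}$$
Sum over $j$, noting that $pe^{-cL^2}$ is bounded. By (7), $\psi(s)^2$ lies between $C_2^{-1}$ and $c_2^{-1}$ times $\sum_j\mathbb E(|V_j|-s)_+^2$, and likewise at $s+h$. The claim follows. ∎
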